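# Widest Paths and One-State Games in Bounded Value Iteration for Finite-State Parity Games with Arbitrary Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The widest path operator of Phalakarn, Tsai and Hasuo makes bounded value iteration (BVI) converge on turn-based stochastic reachability games. Its definition needs a target set and a finite list of actions. We ask what a widest path should be when neither is available. Our answer is to measure widths by *one-state games*. It applies to every finite-state parity game whose one-step operator is monotone and commutes with increasing affine maps. This includes concurrent games and robust Markov decision processes, with finitely or infinitely many actions.

We construct two widest path operators whose iterates converge to the value from above and from below, and whose average has the value as its only fixed point. This gives a terminating BVI algorithm whenever one-state values can be approximated. For reachability, it suffices to decide one-step inequalities at rational points. For Büchi objectives, even exact one-step evaluation does not suffice, for any algorithm.

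## 1 Introduction

**Bounded Value Iteration.** The value of a stochastic game is one of many fixed points of its Bellman operator. BVI aims to enclose it between a lower and an upper sequence, and must keep both from stalling at a wrong fixed point. This has been achieved one model at a time:

- turn-based reachability games [12,16,17];
- concurrent reachability games with finitely many actions [11];
- robust Markov decision processes (MDPs), under restrictions on the uncertainty sets [14];
- most recently, turn-based parity games [15].

**The Widest Path Approach 2WP-BVI.** Given an upper bound $u$, the algorithm 2WP-BVI [17] assigns to each action a width, namely the expectation of $u$ after that action. The next upper bound is the best bottleneck width that Maximizer can secure on the way to the target. Convergence is proved by *maximality inheritance*, an analysis of the states where the bound exceeds the value the most.

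This construction relies on the model in two ways. First, a path must end in a target, and a parity objective has none. Second, any transition of positive probability counts as progress. If a player can make probabilities arbitrarily small, what matters is the chance of progress *relative to* the risk taken for it. The game graph does not record this ratio.

**Widths from One-State Games, and a New Algorithm OS-BVI.** We attach a width to a state $s$ together with a labelling of its successors. The interaction at $s$ is played repeatedly. Some successors end the play with payoff $u$. The others return to $s$ and emit their label as a priority. The value of this one-state game is the width.

Paths are replaced by *routes*, and their obstructions by *cuts*. The two satisfy a bottleneck duality, which defines an operator $\Omega$. Exchanging the players gives a second operator $\bar\Omega$.

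**Contributions.** Throughout, the state space is finite, and the one-step operator is monotone and commutes with increasing affine maps.

1. We prove that the parity value is the greatest fixed point of $\Omega$, the least fixed point of $\bar\Omega$, and the only fixed point of $\frac12(\Omega+\bar\Omega)$ (Thm. 5.2).
2. We obtain a BVI algorithm, OS-BVI, that terminates whenever one-state values can be approximated (Thm. 5.3). This covers concurrent parity games with finitely many actions and rational probabilities, but requires no finiteness or semialgebraicity of the action sets. Continuity of values also passes from one-state games to all games (Cor. 5.5).
3. For reachability, we show that decidable one-step inequalities suffice (Cor. 5.6). For Büchi objectives, they do not suffice for any algorithm (Prop. 5.8).

**2WP-BVI vs. OS-BVI.** On the games of [17], the iterates of $\Omega$ are at least as tight as those of 2WP-BVI. On finite turn-based parity games they converge at an explicit geometric rate (§5.3). We claim no rate for general games, and we report no experiments.

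**Organization.** After the preliminaries in §2, we introduce one-state games and show how to combine them in §3. Routes and cuts are in §4, and the algorithm and its analysis are in §5. We discuss earlier work in §6 and conclude in §7.

## 2 Preliminaries

**Notation 2.1.** Functions are ordered pointwise, and numbers are identified with constant functions. We write $\bot=0$ and $\top=1$, and $\mu,\nu$ for least and greatest fixed points. For $u\in[0,1]^S$, $D\subseteq S$ and $x\in[0,1]^D$, the function $u\wedge_D x$ equals $\min(u,x)$ on $D$ and $u$ elsewhere. The function $u\vee_D x$ is defined likewise with $\max$.

### 2.1 Nested Fixed Points

A *system* consists of a finite set $I$, a monotone map $F:[0,1]^I\to[0,1]^I$, and a *priority* in $\mathbb N$ for each index. Its *solution* is defined recursively. Take an index $i$ of highest priority, and solve for the other indices with $x(i)$ as a parameter. Then give $x(i)$ the least value satisfying $x(i)=F(x)(i)$ if the priority is odd, and the greatest if it is even. The solution is a fixed point of $F$.

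**Definition 2.2 (lower and upper games).** In the *lower game*, a position is an index $i$ with a *claim* $a\in(0,1]$. Maximizer proposes $x\in[0,1]^I$ with $F(x)(i)\ge a$. Minimizer replies with a position $(j,a')$ such that $0<a'<x(j)$.

In the *upper game*, a position is $(i,b)$ with $b\in[0,1)$. Minimizer proposes $x$ with $F(x)(i)\le b$. Maximizer replies with $(j,b')$ such that $x(j)<b'<1$.

In both games, a player who cannot move loses. Maximizer wins an infinite play iff the highest priority seen infinitely often is even.

**Theorem 2.3 (Baldan–König–Mika-Michalski–Padoan [4]).** *Let $v$ be the solution of a system. Maximizer wins the lower game from $(i,a)$ iff $a\le v(i)$. Minimizer wins the upper game from $(i,b)$ iff $b\ge v(i)$.*

The first statement is the fixpoint game theorem of [4] for the continuous lattice $[0,1]$. The second follows by the substitution $x\mapsto1-x$. In particular, when Maximizer follows a winning strategy in the lower game, her claims and proposals never exceed $v$.

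### 2.2 Stochastic Games

**Definition 2.4 (mean, game $\mathcal G$, value function $V$).** Let $S$ be a finite set. A *mean* is a monotone map $\phi:\mathbb R^S\to\mathbb R$ such that
$$\phi(\alpha x+\beta)=\alpha\phi(x)+\beta\qquad(\alpha\ge0,\ \beta\in\mathbb R).$$
A *game* $\mathcal G$ has a mean $\phi_s$ and a priority $\pi(s)\in\mathbb N$ for each state $s\in S$. Its *Bellman operator* is $(\Phi x)(s):=\phi_s(x)$. Its *value function* $V$ is the solution of the system $(\Phi,\pi)$.

We put $n:=|S|$ and fix an odd number $d\ge\max\pi$. The *dual game* $\mathcal G^*$ has means $x\mapsto1-\phi_s(1-x)$ and priorities $\pi+1$. Its value function is $1-V$. In a *reachability game*, target states have priority $0$ and are absorbing, i.e., $\phi_s(x)=x(s)$. All other states have priority $1$.

Means arise from arbitrary nonempty action sets $A_s,B_s$ and distributions $\delta(s,a,b)$ on $S$, whenever the one-step games have values:
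$$\phi_s(x)=\sup_{a\in A_s}\inf_{b\in B_s}\delta(s,a,b)\cdot x=\inf_{b\in B_s}\sup_{a\in A_s}\delta(s,a,b)\cdot x.\tag{1}$$
In a *turn-based* game, one of the two sets is a singleton at each state. In a *concurrent* game, both are sets of mixed actions. In a *robust MDP*, each $a\in A_s$ has a nonempty set $P_{s,a}$ of distributions, and Minimizer selects one from each set.

**Proposition 2.5.** *Assume (1), and let strategies map finite state sequences to actions. Then $V(s)$ is the value of the game from $s$ whose payoff is the probability that the highest priority seen infinitely often is even.*

For finite concurrent games this is due to de Alfaro and Majumdar [8]. The appendix recalls the standard argument, which goes back to Martin [13].

**Example 2.6 (Hide-Run-or-Slip [11]).** The states are $h$, an absorbing target $t$, and an absorbing non-target $z$. The mean $\phi_h(x)$ is the value of the matrix game
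$$\begin{pmatrix}x(z)&\frac13\bigl(x(h)+x(t)+x(z)\bigr)\\ x(t)&x(h)\end{pmatrix},$$
where Maximizer chooses the row. In the order $h,t,z$, we have $V=(\frac12,1,0)$. However, $(1,1,0)$ is also a fixed point of $\Phi$.

## 3 The Gluing Principle

Our first ingredient turns guarantees in one-state games into guarantees in $\mathcal G$.

**Definition 3.1 (widths $w_u,\bar w_u$).** Let $s\in S$, $\emptyset\ne D\subseteq S$ and $u\in[0,1]^S$, and let $\kappa:S\to\mathbb N$ be a *labelling*. Consider the system
$$x(j)=\phi_s(u\wedge_D x)\qquad(j\in D),$$
where $j$ has priority $\kappa(j)$. All right-hand sides agree, so the solution is a constant. This constant is the *width* $w_u(s,D,\kappa)$. The *dual width* $\bar w_u(s,D,\kappa)$ is defined with $u\vee_D x$ instead.

This is the one-state game of §1. An outcome $j\notin D$ ends the play with payoff $u(j)$. After an outcome $j\in D$, Minimizer may stop and pay $u(j)$; otherwise the play returns to $s$ with priority $\kappa(j)$. In the dual width, the option to stop belongs to Maximizer.

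If $\kappa=1$ on $D$, the width is the least fixed point of the scalar map $t\mapsto\phi_s(u\wedge_Dt)$. Since $\phi_s(u\wedge_Dt)-t$ is non-increasing in $t$, in this case
$$w_u(s,D,\kappa)\le\theta\iff\phi_s(u\wedge_D\theta)\le\theta.\tag{2}$$

**Lemma 3.2.** *(i) $w_u(s,D,\kappa)\le\phi_s(u)$. (ii) If $u'\le u+\eta$ with $\eta\ge0$, then $w_{u'}(s,D,\kappa)\le w_u(s,D,\kappa)+\eta$.*

*Proof.* Part (i) follows from $w=\phi_s(u\wedge_Dw)$. For (ii), take a winning strategy in the lower game for $u'$ from a claim $a>\eta$. Lower every claim by $\eta$, and replace every proposal $x$ by $\max(0,x-\eta)$. This wins the game for $u$ from $a-\eta$, because $u\wedge_D\max(0,x-\eta)\ge(u'\wedge_Dx)-\eta$. ∎

Different states may use different labellings. The next condition ties these labellings to the true priorities.

**Definition 3.3 (sound family).** A *loop* on $C\subseteq S$ is a nonempty edge set $E\subseteq C\times C$ that is strongly connected on the states it touches. Its *priority* is the maximum of $\pi$ over these states. Given labellings $(\kappa_s)_{s\in C}$, the *local priority* of a state $s$ of $E$ is
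$$\max\{\kappa_s(s'):(s,s')\in E\}.$$
The family is *Maximizer-sound* on $C$ if every loop on $C$ whose local priorities are all even has even priority. It is *Minimizer-sound* if the same holds with "odd" in both places.

Soundness depends only on priorities and labels, and it passes to subsets of $C$.

**Lemma 3.4 (gluing).**

1. *If $(\kappa_s)$ is Maximizer-sound on $C$ and $\bar w_V(s,C,\kappa_s)\ge\theta$ for all $s\in C$, then $V\ge\theta$ on $C$.*
2. *If $(\kappa_s)$ is Minimizer-sound on $C$ and $w_V(s,C,\kappa_s)\le\theta$ for all $s\in C$, then $V\le\theta$ on $C$.*

*Proof.* Part 2 is part 1 for $\mathcal G^*$, with labellings $\kappa_s+1$. For part 1, assume $\theta>0$ and put $c_s:=\bar w_V(s,C,\kappa_s)$. We show that Maximizer wins the lower game of $\mathcal G$ from $(s_0,\theta)$ for each $s_0\in C$.

For every $s\in C$ she keeps a *private play* of the lower game that defines $c_s$. It starts with claim $c_s$ and follows a winning strategy. Its current claim is therefore $c_s-e_s$ for some $e_s\ge0$. She maintains the invariant that the real position $(s,a)$ satisfies
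$$s\in C,\qquad a=\theta-\sum_{q\in C}e_q.$$

At $(s,a)$, the private play of $s$ supplies $x$ with $\phi_s(V\vee_Cx)\ge c_s-e_s$. Put
$$\sigma:=c_s-\theta+\sum_{q\ne s}e_q\ \ge0,$$
so that $a=c_s-e_s-\sigma$. She proposes $\max(0,(V\vee_Cx)-\sigma)$, which is legal because $\phi_s$ is a mean. Let $(s',a')$ be the reply.

If $a'\le V(s')$, she switches to a winning strategy given by Thm. 2.3. Otherwise
$$V(s')<a'+\sigma<(V\vee_Cx)(s').$$
Hence $s'\in C$ and $a'+\sigma<x(s')$. She enters $(s',a'+\sigma)$ as the reply in the private play of $s$, which restores the invariant.

Consider an infinite play without a switch. The edges that it uses infinitely often form a loop on $C$. For each state $s$ of this loop, the private play of $s$ is infinite and is won by Maximizer. So the local priority of $s$ is even. By soundness, the loop has even priority, and Maximizer wins. ∎

The next lemma moves a one-state guarantee from $u$ to $V$. It uses the invariance of means under scaling.

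**Lemma 3.5 (rescaling).** *Let $\kappa:S\to\{0,\dots,d+1\}$ with $D:=\{\kappa\le d\}\neq\emptyset$, and suppose $w_u(s,D,\kappa)\ge b>0$. Let $C$ be a nonempty set on which $u=b$. Let $\psi$ be a strictly increasing affine map such that*
$$\psi(0)\le0<\psi(b)\le1,\qquad \psi(u)\le V\ \text{ outside } C.$$
*Then $\bar w_V(s,C,\kappa)\ge\psi(b)$.*

*Proof.* Maximizer plays the lower game for $\bar w_V(s,C,\kappa)$ from the claim $\psi(b)$. She keeps a winning private play of the lower game for $w_u(s,D,\kappa)$, started with claim $b$. The invariant is that the real claim is at most $\psi(\alpha)$, where $\alpha$ is the private claim.

Let $x$ be the private proposal, and put $z:=u\wedge_Dx$. She proposes the restriction $y$ of $\max(0,\psi(z))$ to $C$. Then $y\le\psi(b)\le1$, and $V\vee_Cy\ge\psi(z)$ on all of $S$. The proposal is legal because
$$\phi_s(V\vee_Cy)\ge\psi(\phi_s(z))\ge\psi(\alpha).$$

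A reply $(s',a')$ satisfies $s'\in C$ and $0<a'<\psi(z(s'))$. If $s'\in D$, then $0<\psi^{-1}(a')<x(s')$, and she enters $(s',\psi^{-1}(a'))$ in the private play. If $s'\notin D$, she restarts the private play with claim $b$. Both cases preserve the invariant.

If there are infinitely many restarts, the highest priority seen infinitely often is $d+1$, which is even. Otherwise, an infinite real play eventually has the same priorities as a winning private play. ∎

## 4 Widest Path Games for Parity Objectives

In a weighted graph, the widest path to a target is as wide as the narrowest cut, where a cut is measured by its widest edge [9]. Our second ingredient is the corresponding duality for one-state games.

### 4.1 Routes and Cuts

From now on, labels lie in $\{0,\dots,d+1\}$, and the label $d+1$ marks the outcomes that end a one-state game. For $\kappa(s)\le d$, we abbreviate
$$w_u(s,\kappa):=w_u(s,\{\kappa\le d\},\kappa).$$

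**Definition 4.1 (cut, route).** A *cut* is a set $D$ with a Minimizer-sound family $(\kappa_s)_{s\in D}$ such that $\kappa_s\le d$ on $D$ and $\kappa_s=d+1$ outside $D$.

A *route* is a set $X$ with a Maximizer-sound family $(\kappa_s)_{s\in X}$ and a *rank* $r:S\to\mathbb N\cup\{\infty\}$, finite exactly on $X$, such that for $s\in X$,
$$\kappa_s(s')\ \begin{cases}=d+1&\text{if }r(s')<r(s),\\ \le d&\text{if }r(s')=r(s),\\ =d&\text{if }r(s')>r(s).\end{cases}\tag{3}$$
The *widths* of a cut or a route are the numbers $w_u(s,\kappa_s)$ for its states $s$.

**Definition 4.2 (widest path operators $\Omega,\bar\Omega$).** We put
$$(\Omega u)(s):=\min_{\text{cuts }(D,\kappa),\ s\in D}\ \ \max_{s'\in D}\ w_u(s',\kappa_{s'}).$$
We also put $\bar\Omega\ell:=1-\Omega^*(1-\ell)$, where $\Omega^*$ is the same operator for $\mathcal G^*$, with $d+2$ in place of $d$. Thus $\bar\Omega$ is built from the dual widths of $\mathcal G$.

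**Lemma 4.3.** *(i) If $u'\le u+\eta$ with $\eta\ge0$, then $\Omega u'\le\Omega u+\eta$. In particular, $\Omega$ is monotone and continuous. (ii) $\Omega u\le\Phi u$. (iii) $\Omega V=V$.*

*Proof.* There are finitely many cuts. The singleton $\{s\}$ with $\kappa_s(s)=0$ is one of them, as it is vacuously sound. So (i) and (ii) follow from Lem. 3.2. Part 2 of Lem. 3.4 gives $V\le\Omega V$, and (ii) gives $\Omega V\le\Phi V=V$. ∎

**Example 4.4.** In Ex. 2.6, the cut $\{z\}$ with label $1$ gives $\Omega\top\le u:=(1,1,0)$. Next take the cut $\{h\}$ with label $1$. By (2), its width is the least $\theta$ for which
$$\begin{pmatrix}0&(\theta+1)/3\\1&\theta\end{pmatrix}$$
has value at most $\theta$. For $\theta\ge\frac12$, the second column achieves this. For $\theta<\frac12$, Maximizer exceeds $\theta$ by putting a small positive weight on the first row. So the width is $\frac12$, and $\Omega^2\top=V$.

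### 4.2 Computing Routes and Cuts

Alg. 1 divides the states between a route and a cut. It uses a *test* $\mathrm{win}(s,\kappa)$, which may be any function that names a player. Let $P_i$ be the player who loses with priority $i$: Maximizer for odd $i$, and Minimizer for even $i$.

```
Algorithm 1: Split(i, C, λ)
  // π ≤ i on C, and λ labels S \ C
1  if C = ∅ then return ∅
2  X ← ∅
3  repeat
4      H  ← {s ∈ C \ X : π(s) = i};   C' ← C \ (X ∪ H)
5      λ' ← λ[X ↦ i+1, H ↦ i]
6      X' ← Split(i−1, C', λ');        Y' ← C' \ X'
7      N  ← Y' ∪ {s ∈ H : win(s, λ'[C' ↦ i]) = P_i}
8      X  ← X ∪ N
9  until N = ∅
10 return X
```

**Lemma 4.5.** *$\mathrm{Split}(d,S,\emptyset)$ makes at most $n^{d+2}$ tests. Its output $X$ carries a route, and $S\setminus X$ carries a cut. For their labellings, $\mathrm{win}(s,\kappa_s)$ is Maximizer on $X$ and Minimizer on $S\setminus X$.*

*Proof.* At level $0$ we have $C'=\emptyset$, so the recursion ends. Each call has at most $|C|$ rounds with $X\ne C$. By induction, a call at level $i$ makes at most $|C|^{i+2}$ tests.

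Let $X$ be the output of $\mathrm{Split}(i,C,\lambda)$. Put $Y:=C\setminus X$ and $P:=P_i$, and let $Q$ be the other player. We prove by induction that there are labellings $(\kappa_s)_{s\in C}$ extending $\lambda$ such that:

- (a) $\mathrm{win}(s,\kappa_s)$ is $P$ on $X$ and $Q$ on $Y$;
- (b) for $s\in Y$, we have $\kappa_s\le i$ on $Y$ and $\kappa_s=i+1$ on $X$;
- (c) some rank on $C$, finite exactly on $X$, satisfies (3) for $s'\in C$ with $i$ in place of $d$;
- (d) the family is $P$-sound on $X$ and $Q$-sound on $Y$.

The case $C=\emptyset$ is trivial. Otherwise, let $r(s)$ be the round in which $s$ enters $X$. We take $\kappa_s$ from that round if $s\in X$, and from the last round if $s\in Y$. If $s\in H$ in that round, then $\kappa_s:=\lambda'[C'\mapsto i]$. If $s\in C'$, then $\kappa_s$ comes from the recursive call. That call exchanges the players, so it assigns $X'$ to $Q$ and $Y'$ to $P$. This gives (a).

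In the last round, $Y'=\emptyset$ and $Y=H\cup X'$. Labels on $C'$ produced by the recursive call are at most $i$. This gives (b).

For (c), let $s$ enter $X$ in some round. States of smaller rank have label $i+1$ under $\lambda'$. If $s\in H$, all other states of $C$ have label $i$. If $s\in Y'$, then (b) for the recursive call shows that $\kappa_s=i$ on $H\cup X'$ and $\kappa_s<i$ on $Y'$. All states of larger rank lie in $H\cup X'$, so (c) holds.

For (d), consider a loop on $X$ whose local priorities are all winning for $P$. None of them equals $i$. If the loop had several ranks, some edge would leave its least rank, and the source of that edge would have local priority $i$ by (c). So all its states entered $X$ in one round. None of them was in $H$, since such a state would also have local priority $i$. Hence the loop lies in that round's $Y'$, and its priority is winning for $P$ by induction.

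Finally, a loop on $Y$ that meets the last round's $H$ has priority $i$, which is winning for $Q$. Any other loop on $Y$ lies in the last round's $X'$, where the induction hypothesis applies. ∎

**Theorem 4.6 (route–cut duality).** *For all $u$ and $\theta$, the set $\{\Omega u\ge\theta\}$ is the largest set that carries a route with all widths at least $\theta$.*

*Proof.* Run Alg. 1 with the test that names Maximizer iff $w_u(s,\kappa)\ge\theta$. The output is a route with all widths at least $\theta$. Its complement is a cut with all widths below $\theta$, so the route contains $\{\Omega u\ge\theta\}$.

It remains to show that a route $(X,\kappa,r)$ with all widths at least $\theta$ cannot meet a cut $(D,\kappa')$ with all widths below $\theta$. Suppose it does. Let $Z$ consist of the states of $D$ of least rank; then $Z\subseteq X$. Fix $s\in Z$, and put $D_s:=\{\kappa_s\le d\}$. By (3), $D\subseteq D_s$.

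We run the lower game for $w_u(s,\kappa_s)$ alongside the upper game for $w_u(s,\kappa'_s)$. The initial claims $a>b$ are the two widths, and each proposer follows a winning strategy. Their proposals $x,x'$ satisfy
$$\phi_s(u\wedge_{D_s}x)\ge a>b\ge\phi_s(u\wedge_Dx').$$
By monotonicity, the first argument exceeds the second at some state $s'$. This forces $s'\in D$ and $x(s')>x'(s')$. We move to $s'$ in both games, with claims $x(s')>a'>b'>x'(s')$, and repeat forever.

Let $R_s\subseteq D$ be the set of states chosen infinitely often. Both proposers win, so $\max\kappa_s(R_s)$ is even and $\max\kappa'_s(R_s)$ is odd. On $D$ we have $\kappa_s\le d$, with equality outside $Z$. As $d$ is odd, $R_s\subseteq Z$.

Now take a bottom strongly connected component of the graph on $Z$ with successor sets $R_s$. It is a loop whose local priorities are all even for $\kappa$ and all odd for $\kappa'$. By soundness of the two families, its priority is both even and odd, a contradiction. ∎

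So $(\Omega u)(s)$ is the largest bottleneck width of a route through $s$.

## 5 Our OS-BVI Algorithm

Alg. 2 iterates $\Omega$ and $\bar\Omega$ with increasing precision. Its tests need only approximations of widths, to within $1/(2k)$ in iteration $k$.

```
Algorithm 2: OS-BVI(G, ε)
1  ℓ ← ⊥;  u ← ⊤;  k ← 0
2  while max(u − ℓ) > 2ε do
3      k ← k + 1
4      u ← Update(G, u, k)
5      ℓ ← 1 − Update(G*, 1 − ℓ, k)
6  return (ℓ + u)/2

Update(G, u, k)
7  for θ ∈ {0, 1/k, ..., 1} do
8      X_θ ← Split(d, S, ∅), with a test that names
             Minimizer only if w_u(s,κ) ≤ θ, and
             Maximizer only if w_u(s,κ) ≥ θ − 1/k
9  return s ↦ min({θ : s ∉ X_θ} ∪ {1})
```

### 5.1 Correctness and Convergence

As in [17], we examine the *gap maximizers*, the states where $u-V$ is largest. With infinitely many actions there may be no optimal action along which maximality is inherited. Instead, we separate some gap maximizers from all other states by an affine map, and use this map to transport a route from $u$ to $V$.

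**Lemma 5.1 (a gap maximizer improves).** *If $\Delta:=\max(u-V)>0$, then some gap maximizer $s$ satisfies $(\Omega u)(s)<u(s)$.*

*Proof.* Let $M$ be the set of gap maximizers. Put $b:=\max_Mu$ and $C:=\{s\in M:u(s)=b\}$. Then $b\ge\Delta>0$, and $V=b-\Delta$ on $C$.

Choose $b'\in[0,b)$ with $u\le b'$ on $M\setminus C$. Choose $\tau\in(0,\Delta]$ with $u-V\le\Delta-\tau$ outside $M$. Both choices are possible because $S$ is finite. Define
$$\psi(t):=t-\Delta+\tau(t-b').$$
Outside $M$ we have $\psi(u)\le u-\Delta+\tau\le V$. On $M\setminus C$ we have $\psi(u)\le u-\Delta=V$. Moreover,
$$\psi(0)<0\le b-\Delta<\psi(b)\le1.$$

Suppose that $\Omega u\ge b$ on $C$. By Thm. 4.6, $C$ lies in a route $(X,\kappa,r)$ with all widths at least $b$. Lem. 3.5 gives $\bar w_V(s,C,\kappa_s)\ge\psi(b)$ for every $s\in C$. The family $(\kappa_s)$ is Maximizer-sound on $C$, so Lem. 3.4 gives $V\ge\psi(b)>b-\Delta$ on $C$. This is a contradiction. ∎

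**Theorem 5.2 (key theorem: the value as a unique fixed point).** *For every game as in Def. 2.4:*

1. *$V=\nu\Omega=\mu\bar\Omega$. The sequence $\Omega^k\top$ decreases to $V$, and $\bar\Omega^k\bot$ increases to $V$.*
2. *$V$ is the only fixed point of $\Theta:=\frac12(\Omega+\bar\Omega)$, and $\Theta^ku\to V$ for every $u\in[0,1]^S$.*

*Proof.* By Lem. 4.3, $V$ is a fixed point of $\Omega$. By Lem. 5.1, every fixed point of $\Omega$ is at most $V$. The decreasing sequence $\Omega^k\top$ stays above $V$ and converges to a fixed point by continuity, so its limit is $V$. Applying this to $\mathcal G^*$ completes part 1.

Clearly $\Theta V=V$. Let $u=\Theta u$, and suppose $\Delta:=\max(u-V)>0$. Take $s$ from Lem. 5.1. The dual of Lem. 4.3 gives
$$(\bar\Omega u)(s)\le V(s)+\Delta=u(s),$$
so $(\Theta u)(s)<u(s)$, a contradiction. Hence $u\le V$, and dually $u\ge V$. Finally, $\Theta^ku$ lies between $\Theta^k\bot$ and $\Theta^k\top$, both of which converge to fixed points of $\Theta$. ∎

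**Theorem 5.3.** *Suppose that the widths and dual widths of $\mathcal G$ can be approximated to any precision at rational $u$. Then for every rational $\varepsilon>0$, OS-BVI maintains $\ell\le V\le u$, terminates, and returns a function within $\varepsilon$ of $V$ at every state.*

*Proof.* If $s\notin X_\theta$, the cut of Lem. 4.5 gives $(\Omega u)(s)\le\theta$. If $s\in X_\theta$, its route and Thm. 4.6 give $(\Omega u)(s)\ge\theta-1/k$. So the successive upper bounds satisfy
$$\Omega u_{k-1}\le u_k\le\Omega u_{k-1}+2/k.$$
By Lem. 4.3, for all $j,k\ge1$,
$$V\le u_{k+j}\le\Omega^j\top+2j/k.$$
Letting first $k$ and then $j$ tend to infinity shows that $u_k\to V$. The lower bounds are treated dually. ∎

The hypothesis holds when the means are semialgebraic over $\mathbb Q$, since widths are then first-order definable over the reals. Finite concurrent games with rational probabilities are an instance.

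**Remark 5.4.** Monotonicity and non-expansiveness alone do not give Thm. 5.2. Take two states of priority $1$ with
$$\phi_1(x)=\min(1,x(2)+\tfrac12),\qquad\phi_2(x)=\max(0,x(1)-\tfrac12).$$
Then $V=(\frac12,0)$. At $u=(1,\frac12)$, every width at state $1$ equals $1$, and every cut on $\{2\}$ has width $\frac12$. Thus $\Omega u=u\ne V$.

### 5.2 One-State Games vs. One-Step Games

Thm. 5.3 transfers computability from one-state games to all games. Continuity transfers too. For example, to justify a sequence of discretizations of the action sets, it suffices to check it on one-state games.

**Corollary 5.5.** *Let $\mathcal G_1,\mathcal G_2,\dots$ and $\mathcal G$ have the same states and priorities. If all widths and dual widths of $\mathcal G_m$ converge pointwise to those of $\mathcal G$, then their value functions $V_m$ converge to $V$.*

*Proof.* The operators $\Omega_m$ are non-expansive and converge pointwise to $\Omega$. Hence $V_m\le\Omega_m^k\top\to\Omega^k\top$ for each fixed $k$. Thm. 5.2 gives $\limsup V_m\le V$, and dually $\liminf V_m\ge V$. ∎

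For reachability, information about a single step is enough.

**Corollary 5.6.** *Suppose that, in a reachability game, $\phi_s(x)\le\theta$ is decidable for rational $x$ and $\theta$. Then BVI with guaranteed precision and termination can be carried out using only these comparisons.*

*Proof.* Take $d=1$ and compute upper bounds by Update. Its tests at level $1$ are decided by (2). Its tests at level $0$ concern absorbing targets $s$, whose width is $u(s)$.

For lower bounds, fix the targets at $1$ and iterate $\Phi$ from $0$ on the other states, rounding down by at most $1/k$ in iteration $k$. Without rounding, this converges to $V$ by Kleene's theorem. The rounding is handled as in Thm. 5.3. ∎

**Example 5.7 (relative entropy balls).** Consider a robust MDP with finitely many actions and uncertainty sets $\{p:\mathrm{KL}(p\|q)\le\rho\}$, where $q$ and $\rho>0$ are rational. Such sets need not be semialgebraic, and they may allow transitions to vanish. By convex duality, the set contains some $p$ with $p\cdot x\le\theta$ iff
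$$\inf_{y\ge1}\sum_j q(j)\,y^{\theta-x(j)}\ \ge\ e^{-\rho}.$$
For rational $x$ and $\theta$, the left side is a computable algebraic number. The right side is transcendental by Lindemann's theorem. So the comparison is decidable, and Cor. 5.6 applies.

Beyond reachability, one-step information cannot replace the hypothesis of Thm. 5.3.

**Proposition 5.8.** *There is a sequence of three-state games with priorities in $\{1,2\}$ whose means are uniformly computable as maps $\mathbb Q^3\to\mathbb Q$, but whose values no algorithm approximates within $\frac13$.*

*Proof.* Given a Turing machine, let $h\in\{1,2,\dots,\infty\}$ be its running time, and put $m_k:=\min(k,h)$. The states $s,g,z$ have priorities $1,2,1$. State $z$ is absorbing, and $g$ leads to $s$. At $s$, Maximizer picks $k\ge1$. The play moves to $g$ with probability $2^{-k}$, moves to $z$ with probability $2^{-k}/m_k$, and otherwise stays.

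Fix $x(g)=y$. The least solution for the other states has $x(z)=0$ and $x(s)=y\sup_k\frac{m_k}{m_k+1}$. Taking the greatest fixed point in $y$ gives $V(s)=0$ if the machine halts, and $V(s)=1$ otherwise.

It remains to evaluate $\phi_s$. With $G:=x(g)-x(s)$ and $B:=x(z)-x(s)$,
$$\phi_s(x)=x(s)+\sup_k2^{-k}(G+B/m_k).$$
Unless $B<0<G$, the supremum is the maximum of $0$ and the first term. If $B<0<G$, take an integer $K>|B|/G$ and compute the $K$-th term. If it is not positive, then $h<K$, no term is positive, and the supremum is $0$. Otherwise, the bound $2^{-k}G$ on the $k$-th term leaves only finitely many terms to inspect. ∎

### 5.3 2WP-BVI and Its Comparison with OS-BVI

Consider a finite turn-based reachability game, with distribution $\delta(s,a)$ for action $a$ at state $s$. The update of 2WP-BVI is $u\mapsto W_u$. Here $W_u$ is the least function that equals $1$ on the targets and elsewhere satisfies
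$$W_u(s)=\operatorname*{opt}_a\ \min\Bigl(\delta(s,a)\cdot u,\ \max_{s':\,\delta(s,a)(s')>0}W_u(s')\Bigr),$$
where opt is max or min according to the owner of $s$ [17, Lem. 4.4].

**Proposition 5.9.** *In such a game, $\Omega u\le W_u$ for every $u$.*

*Proof.* Let $\theta<1$ and $D:=\{W_u\le\theta\}$. As $D$ contains no target, the label $1$ makes it a cut. Call an action *narrow* if $\delta(s,a)\cdot u\le\theta$ or all its successors lie in $D$. Within $D$, every Maximizer action is narrow, and every Minimizer state has a narrow action. Narrow actions satisfy $\delta(s,a)\cdot(u\wedge_D\theta)\le\theta$. By (2), all widths of the cut are at most $\theta$. ∎

By monotonicity, $\Omega^k\top$ therefore lies between $V$ and the $k$-th upper bound of 2WP-BVI. The following bound is proved in the appendix.

**Proposition 5.10.** *In a finite turn-based parity game whose positive transition probabilities are at least $p$, both $\Omega^k\top-V$ and $V-\bar\Omega^k\bot$ are at most $(1-p^n)^{\lfloor k/n\rfloor}$.*

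## 6 Related Work

*BVI beyond turn-based reachability.* The closest algorithms are those of Grobelna, Křetínský and Weininger [11] for finite concurrent reachability and safety games, and of Phalakarn and Hasuo [15] for turn-based parity games. Both process end components. The stopping criteria for robust MDPs in [14] concern polytopic sets or sets of constant support. To our knowledge, no earlier BVI handles parity objectives with arbitrary action sets.

*Local-to-global principles.* Everett [10] analysed recursive games through their individual states. Bordais, Bouyer and Le Roux [5] use one-state games with relabelled outcomes to transfer the existence of positional optimal strategies to concurrent parity games. Our one-state games and sound families are close to their construction. They work at the exact value. We use one-state games at arbitrary bounds $u$, obtain continuous operators, and need no optimal strategies. Alg. 1 follows the pattern of Zielonka's recursion [18], and its labels play the role of the nested sets in the predecessor operators of de Alfaro and Henzinger [7].

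*Non-expansive operators.* Our Bellman operators are the payoff-free Shapley operators studied in [1]. Baldan, Eggert, König and Padoan [3] use gap maximizers to test whether a fixed point of a non-expansive map is the least or the greatest one. Their class of maps is larger than ours (cf. Rem. 5.4). Our concern is convergence of an iteration to a nested fixed point.

*Complexity.* For explicitly given concurrent games with finitely many actions, see the recent complexity bounds and polynomial-time approximation results in [2,6]. We do not improve those running times. Our theorems also cover games that have no finite algebraic description.

## 7 Conclusions and Future Work

Measuring widths by one-state games extends the widest path approach to all finite-state parity games whose one-step operators are means. It characterizes the value as a unique fixed point, and it reduces computability and continuity of values to the one-state case.

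Two questions remain. Can routes and cuts be found with quasi-polynomially many tests? And is there a notion of width for operators with running rewards, where Rem. 5.4 shows that ours fails?

## Appendix: Omitted Proofs

**Proof of Prop. 2.5.** Assume $V(s)>0$ and fix $\varepsilon>0$. Maximizer follows a winning strategy of the lower game from the claim $a_0=V(s)$. When it proposes $x_k$, she uses an action that guarantees expectation at least $a_k-\varepsilon2^{-k}$ for $x_k$. After the outcome $s'$, she sets
$$a_{k+1}:=\max(0,\,x_k(s')-\varepsilon2^{-k}).$$
If this is positive, it is a legal reply in the lower game. Otherwise all later claims are set to $0$.

Against every opposing strategy, $\mathbb E[a_k]\ge V(s)-4\varepsilon$ for all $k$. So with at least this probability all claims are positive. In that event the play is an infinite winning play of the lower game, and the parity condition holds. The bound for Minimizer follows by duality, using the second equality in (1). ∎

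**Proof of Prop. 5.10.** We first note a zero–one law: if a system of means has a constant solution $c>0$, then $c=1$. Indeed, a winning strategy from the claim $c$ only proposes vectors bounded by $c$. Dividing all claims and proposals by $c$ wins from the claim $1$.

By duality, it suffices to treat $\Omega$. Minimizer has a pure memoryless strategy that is optimal from every state [19]. Fixing it gives an MDP with value $V$. Below, "action" means an action of this MDP, so $\delta(s,a)\cdot V\le V(s)$.

Let $u_j:=\Omega^{k+j}\top$ and $\Delta:=\max(u_0-V)$, and put
$$B_j:=\{u_j>V+(1-p^j)\Delta\}.$$
These sets decrease with $j$ and contain no state of value $1$. We show that $B_{j+1}\ne B_j$ whenever $B_j\ne\emptyset$. Then $B_n=\emptyset$, which proves the bound.

Call an action at a state of $B_j$ *internal* if all its successors lie in $B_j$. Every other action at such a state satisfies
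$$\delta(s,a)\cdot u_j\le V(s)+(1-p^{j+1})\Delta.\tag{4}$$
Let $D$ be a bottom strongly connected component of the graph of internal actions on $B_j$. If $D$ is a single state without internal actions, then (4) and Lem. 4.3(ii) exclude it from $B_{j+1}$.

Otherwise, the internal actions define a strongly connected MDP $\mathcal G'$ on $D$, with means $\phi'_s$. The minimum of $V$ on $D$ is inherited along internal actions, so $V$ equals a constant $c<1$ on $D$. For the same reason, the value of $\mathcal G'$ is constant. It is at most $c$, hence $0$ by the zero–one law.

Lem. 5.1, applied to $\mathcal G'$ and $\top$, gives a nonempty cut $(D',\kappa)$ of $\mathcal G'$ with all widths below $1$. If $D'\ne D$, some state of $D'$ has an internal action that can leave $D'$. Its width $w$ would satisfy $w\ge w+p(1-w)$, which is impossible. So $D'=D$, and the zero–one law shows that all these widths are $0$.

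Regard $(D,\kappa)$ as a cut of $\mathcal G$, and put $\theta:=c+(1-p^{j+1})\Delta$. We claim that its widths at $u_j$ are at most $\theta$. This is clear if $\theta\ge1$. Otherwise let $\psi(t):=\theta+(1-\theta)t$. By (4), for $s\in D$ and $x\in[0,1]^D$,
$$\phi_s(u_j\wedge_D\psi(x))\le\max\bigl(\theta,\psi(\phi'_s(x))\bigr)=\psi(\phi'_s(x)).$$
So applying $\psi$ to all claims and proposals turns Minimizer's winning strategy from the claim $0$, in the one-state upper game for $\phi'_s$, into one from the claim $\theta$ for $w_{u_j}(s,\kappa_s)$. Hence $u_{j+1}\le\theta$ on $D$, and $D$ is disjoint from $B_{j+1}$. ∎

## References

1. M. Akian, S. Gaubert, A. Hochart. Minimax representation of nonexpansive functions and application to zero-sum recursive games. J. Convex Analysis, 2018.
2. A. Asadi, K. Chatterjee. The computational complexity of concurrent stochastic games: exact value and approximation. arXiv:2611.30447, 2026.
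3. P. Baldan, R. Eggert, B. König, T. Padoan. Fixpoint theory – upside down. arXiv:2101.08184, 2021.
4. P. Baldan, B. König, C. Mika-Michalski, T. Padoan. Fixpoint games on continuous lattices. POPL 2019.
5. B. Bordais, P. Bouyer, S. Le Roux. From local to global optimality in concurrent parity games. CSL 2024.
6. Approximating the values of concurrent stochastic games in polynomial time. arXiv:2612.28612, 2026.
7. L. de Alfaro, T. A. Henzinger. Concurrent omega-regular games. LICS 2000.
8. L. de Alfaro, R. Majumdar. Quantitative solution of omega-regular games. J. Comput. Syst. Sci., 2004.
9. J. Edmonds, D. R. Fulkerson. Bottleneck extrema. J. Combinatorial Theory, 1970.
10. H. Everett. Recursive games. Contributions to the Theory of Games III, 1957.
11. M. Grobelna, J. Křetínský, M. Weininger. Stopping criteria for value iteration on concurrent stochastic reachability and safety games. LICS 2025. arXiv:2505.21087.
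12. E. Kelmendi, J. Krämer, J. Křetínský, M. Weininger. Value iteration for simple stochastic games: stopping criterion and learning algorithm. CAV 2018.
13. D. A. Martin. The determinacy of Blackwell games. J. Symbolic Logic, 1998.
14. T. Meggendorfer, M. Weininger, P. Wienhöft. Solving robust Markov decision processes: generic, reliable, efficient. AAAI 2025.
15. K. Phalakarn, I. Hasuo. Value iteration for stochastic parity games. arXiv:2607.18355, 2026.
16. K. Phalakarn, T. Takisaka, T. Haas, I. Hasuo. Widest paths and global propagation in bounded value iteration for stochastic games. CAV 2020.
17. K. Phalakarn, Y. C. Tsai, I. Hasuo. Widest path games and maximality inheritance in bounded value iteration for stochastic games. arXiv:2508.06088, 2025.
18. W. Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. Theor. Comput. Sci., 1998.
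19. W. Zielonka. Perfect-information stochastic parity games. FoSSaCS 2004.
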